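# Additive Error Bounds for the Growth of Weighted Empirical Processes Indexed by Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $T_n$ be the supremum of the standardized empirical process over those sets of a countable Vapnik-Červonenkis class whose variance lies in $[\gamma_n,\alpha_n]$, with $\gamma_n$ nonincreasing. A rate-distortion integral gives constants $b_n$ such that $\limsup(T_n-b_n)=0$ a.s. This holds for every such class and every law, provided $n\gamma_n$ is at least of order $\log g(\gamma_n)\vee\log\log n$, where $g$ is the capacity function. The error is at most $(\log\log n)^{-1/6+o(1)}$, and for this centering the exponent is optimal. A larger error bound holds whenever $n\gamma_n$ exceeds a negative power of $\log n$.

## I. Introduction

Let $P_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with common law $P$ on a space $X$. Write
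$$\nu_n=n^{1/2}(P_n-P),\qquad \sigma^2(C)=P(C)(1-P(C)),\qquad Lx=\log(x\vee e).$$
Let $\mathscr C$ be a countable Vapnik-Červonenkis (VC) class of measurable sets. We study
$$T_n=\sup\{|\nu_n(C)|/\sigma(C):C\in\mathscr C(n)\},\qquad \mathscr C(n)=\{C\in\mathscr C:\gamma_n\le\sigma^2(C)\le\alpha_n\}.$$
An uncountable class is covered whenever a countable subclass gives the same suprema. Taking complements, we assume $P(C)\le\frac12$ for all $C$. The capacity function, made monotone, and the associated threshold are
$$g(t)=1\vee\sup_{s\ge t}s^{-1}P\Big(\bigcup\{C\in\mathscr C:\sigma^2(C)\le s\}\Big),\qquad w_n=Lg(\gamma_n)\vee LLn .$$

Exact growth constants were found by Csáki (1977) for half lines, and by Stute (1982) and Mason et al. (1983) for intervals. Alexander (1987, Theorem 3.1) unified these results. For $\alpha_n=\frac14$ and $w_n=o(n\gamma_n)$ he showed, under monotonicity conditions, that
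$$\limsup_n T_n/w_n^{1/2}\le(2(\varrho c_1+c_2+c_3))^{1/2}\quad\text{a.s.}\tag{1.1}$$
Here $c_1,c_2,c_3$ are the upper limits of $Lg(\gamma_n)/w_n$, $LL\gamma_n^{-1}/w_n$ and $LLn/w_n$, and $g(t)^{\varrho}$ essentially bounds the covering numbers of the sets of size $t$. He also treated $n\gamma_n\sim\tau w_n$ and $n\gamma_n=o(w_n)$. Equality was proved when $\varrho\le1$, certain regularity conditions hold, and $\mathscr C$ is *full*, meaning that it contains about $g(t)$ nearly disjoint sets of each small size $t$.

Giné et al. (2003) and Giné and Koltchinskii (2006) extended the theory to classes of functions. Their general results are expressed through expected local suprema, which are then estimated up to constant factors. Portier (2026) gives recent relative deviation bounds. Much finer results exist for particular classes, for example the limit laws of Eicker (1979) and Jaeschke (1979) for half lines. For general index sets, the majorizing measure theorem of Talagrand (1987) determines Gaussian suprema up to a constant factor. The same loss occurs in its rate-distortion forms, due to Liu (2025) and Zadik (2026), and in the Bernoulli version of Liu and Zadik (2026).

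We remove the fullness and entropy hypotheses, and we replace the factor $1+o(1)$ by an additive error. If $w_n=O(n\gamma_n)$, which includes Alexander's first two regimes, Theorem 3.1 below gives
$$\limsup_n\,(T_n-b_n)=0\quad\text{a.s.},\tag{1.2}$$
although $b_n$ can be as large as $(Ln)^{1/2}$. The constants $b_n$ are computed from the measures of the sets and their differences. Statement (1.2) detects unbounded terms that no result of the form (1.1) can detect; see Example 3.2.

Several ideas come from earlier work. Integrating a rate-distortion functional and maximizing over the prior is due to Liu (2025). Lower bounds by planting and posterior sampling appear in Mossel et al. (2025) and Zadik (2026). We combine them with Herbst's identity (see Ledoux 2001). For trees our formula is a Poisson form of the ground state energy of Derrida's (1985) generalized random energy model. Bolthausen and Kistler (2006) showed that such formulas also govern certain nonhierarchical models. Our optimality example adapts the cube-root slowdown of branching Brownian motion found by Fang and Zeitouni (2012) and refined by Maillard and Zeitouni (2016).

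Sections II and III state the results, and Sections IV–VI prove them. Throughout, $K$ denotes constants depending only on the VC index, not always the same.

## II. An Inequality

Let $N$ be a Poisson process with intensity measure $m$, and put $H=N-m$ and
$$\psi(\theta)=e^\theta-1-\theta,\qquad\lambda(\theta)=\theta e^\theta-e^\theta+1 .$$
Let $A$ be a random nonempty set whose law $\mu$ has finite support. With $I$ denoting mutual information, define
$$\Phi_\mu(s,x)=\min_D\big\{I(A;D)+x\,\mathbb P[D\ne\emptyset]+s\,\mathbb E\,m(A\setminus D)\big\}.\tag{2.1}$$
The minimum is over random sets $D\in\operatorname{supp}\mu\cup\{\emptyset\}$ jointly distributed with $A$. The Gibbs variational formula gives the usual dual form
$$\Phi_\mu(s,x)=\min_\pi\mathbb E\Big[-\log\sum_D\pi(D)\exp\big(-x1_{D\ne\emptyset}-s\,m(A\setminus D)\big)\Big],\tag{2.2}$$
where $\pi$ ranges over laws on $\operatorname{supp}\mu\cup\{\emptyset\}$. Set
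$$\Gamma_\mu(x,v)=\int_0^v\Phi_\mu(\lambda(\theta),x)\,\theta^{-2}\,d\theta .$$

**Theorem 2.1.** *Let $\mathscr E$ be a countable VC class of nonempty measurable sets, with union $E$. Suppose $16\le x\le v$, $m(E)\le e^v$, and $m(A)\le v$ for all $A\in\mathscr E$. For any function $c:\mathscr E\to[0,\infty)$ put*
$$\Gamma=\sup_\mu\Big\{\Gamma_\mu(x,v)-\int c\,d\mu\Big\},\qquad\Delta=v^{1/2}x^{-1/6}(Lx)^2,$$
*the supremum being over finitely supported laws on $\mathscr E$. Then*
$$\mathbb P\Big[\sup_{\mathscr E}\big(|H(A)|-c(A)\big)>\Gamma+K\Delta\Big]\le2e^{-x},\tag{2.3}$$
$$\mathbb P\Big[\sup_{\mathscr E}\big(H(A)-c(A)\big)>\Gamma-K\Delta\Big]\ge e^{-x}.\tag{2.4}$$

For large $x$ this locates the quantile to within a small fraction of $v^{1/2}$, the standard deviation of a single set of mass $v$. No multiple of $\Gamma$ enters the error. For this reason an arbitrary boundary $c$ can be allowed.

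Since $(\psi(\theta)/\theta)'=\lambda(\theta)/\theta^2$, we have, for $u>0$ and $a\lambda(u)=h$,
$$\int_0^\infty\min(a\lambda(\theta),h)\,\theta^{-2}d\theta=a(e^u-1)\in\big[(2ah)^{1/2},\,(2ah)^{1/2}+h\big].\tag{2.5}$$
This is Bennett's bound for a set of mass $a$ at level $e^{-h}$. The concave function $\Phi_\mu(\cdot,x)$ is a mixture of functions $\min(as,h)$. Informally, $\Gamma_\mu$ cuts a typical set into pieces and adds up their Bennett bounds.

## III. The Square Root Weight Function

Call $\{n:2^{i-1}<n\le2^i\}$ *block $i$*. Let $m$ be the product of $P$ and Lebesgue measure on $X\times(0,\infty)$, and set
$$\mathscr E_{ij}=\{C\times(0,n]:\ n\text{ in block }i,\ C\in\mathscr C(n),\ 2^{-j-1}<P(C)\le2^{-j}\}.$$
Let $\mathscr J_i$ be the set of integers $j$ with $2^{-j}\le(Li)^{-2}$ and $\mathscr E_{ij}\ne\emptyset$. Put
$$q(C\times(0,n])=n^{1/2}\sigma(C),\qquad v_{ij}=2^{i-j}+4w_{2^i},\qquad B_{ij}(x)=\sup_\mu\frac{\Gamma_\mu(x,v_{ij})}{\int q\,d\mu},$$
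where $\mu$ ranges over finitely supported laws on $\mathscr E_{ij}$. For $n$ in block $i$ define
$$b_n=b(i)=(2Li)^{1/2}\vee\max_{\emptyset\ne S\subset\mathscr J_i}\ \min_{j\in S}B_{ij}(Li+\log|S|),\tag{3.1}$$
$$\delta_n=\delta(i)=(Li)^{-1/6}(LLi)^2\zeta_i,\qquad\zeta_i=\big(1+w_{2^i}/(2^i\gamma_{2^i})\big)^{1/2}.$$
An empty maximum is zero. Note that $Li=LLn+O(1)$.

**Theorem 3.1.** *Let $\mathscr C$ be a countable VC class and $P$ any law. Let $\gamma_n$ be nonincreasing. Suppose that, for some $a>0$ and all large $n$, the class $\mathscr C(n)$ is nonempty and $n\gamma_n\ge(Ln)^{-a}$. Then*
$$-K\le\limsup_n\frac{T_n-b_n}{\delta_n}\le K\quad a.s.$$
*In particular, if $w_n=O(n\gamma_n)$, then $\delta_n=O((LLn)^{-1/6}(LLLn)^2)$ and (1.2) holds.*

When $n\gamma_n=o(w_n)$ the error need not vanish, but it can still be far smaller than $T_n$. For intervals under the uniform law with $\gamma_n=n^{-1}(Ln)^\beta$, $\beta<1$, the ratio of $\delta_n$ to the growth rate is $O((Ln)^{-1/2}LLn)$. We do not recover the sparsest part of Alexander's third regime, nor his conditions for replacing the upper limit by a limit.

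**Example 3.2.** Let $P$ be uniform on $[0,1]$. Let $\mathscr C$ consist of the sets $[0,t/2]\cup[y,y+t/2]$ with rational $t\in(0,\frac12]$ and $y\in[\frac12,\frac34]$. For $\gamma_n=n^{-\beta}$, $0<\beta<1$, and $\alpha_n=\frac14$,
$$\limsup_n\Big(T_n-(\beta Ln)^{1/2}-(\tfrac32LLn)^{1/2}\Big)=0\quad\text{a.s.}$$
The factor $\frac32$ arises because about $(Ln)^{1/2}$ dyadic sizes compete in (3.1).

The exponent $1/6$ cannot be increased.

**Proposition 3.3.** *There are a countable class shattering no two points, a law $P$, and $\gamma_n=\alpha_n\downarrow0$, with $w_n=o(n\gamma_n)$ and $\mathscr C(n)$ nonempty, such that*
$$\limsup_n\,(LLn)^{1/6}(T_n-b_n)<0\quad a.s.$$

## IV. Proof of the Inequality

We use the following standard facts.

* *Covering* (Dudley 1978, Lemma 7.13). Under a measure of total mass $a$, a VC class splits into at most $(2+a/u)^K$ cells, within each of which symmetric differences have measure at most $u$.
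* *The entropy inequality.* $\mathbb E_QF\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^F$.
* *Poisson calculus* (Last and Penrose 2017, Chaps. 4, 18, 20). Write $\nabla_yF=F(N+\delta_y)-F(N)$. Mecke's formula is $\mathbb E\int F(y,N)N(dy)=\mathbb E\int F(y,N+\delta_y)m(dy)$. The Poincaré inequality and the covariance identity give
$$\operatorname{Var}F\le\mathbb E\!\int(\nabla_yF)^2dm,\qquad|\operatorname{Cov}(F,G)|\le\sup|\nabla G|\;\mathbb E\!\int|\nabla_yF|\,dm.\tag{4.1}$$

For $\theta>0$ we have $\lambda(\theta)\le\theta^2e^\theta$ and $1+1/\theta\le\lambda'(\theta)/\lambda(\theta)\le1+2/\theta$. Also $\lambda(\theta)\le\theta^2$ for $\theta\le1$.

In (2.1) we may take $D=\emptyset$, or a representative of the cell of $A$ in a covering with $u=1/s$. Hence
$$\Phi_\mu(s,x)\le\min\{s\,\mathbb Em(A),\ x+K\log(2+s\,m(E))\}.\tag{4.2}$$
If $sv\le x$, then $D=\emptyset$ is optimal. Thus
$$\Phi_\mu(\lambda(\theta),x)=\lambda(\theta)\,\mathbb Em(A)\qquad\text{for }\theta\le(x/v)^{1/2},\tag{4.3}$$
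and consequently, for $x'\ge x$,
$$0\le\Gamma_\mu(x',v)-\Gamma_\mu(x,v)\le(x'-x)(v/x)^{1/2}.\tag{4.4}$$

Let $\Lambda(f)=H(f)-m(\psi(f))$. This is the log likelihood ratio of the intensity $e^fm$ against $m$. The local chaining in the next proof follows the treatment of Shtarkov sums by Cesa-Bianchi and Lugosi (2001).

**Lemma 4.1.** *Fix a set $B$ of finite measure and $F:\{0,1\}^J\to[-\theta,\theta]$. Let $f$ range over the functions $1_BF(1_{A_1},\dots,1_{A_J})$, where each $A_l$ is empty or belongs to a given countable VC class. Then*
$$\log\mathbb E\sup_fe^{\Lambda(f)}\le KJ\big(1+\theta+\log J+\log_+(\theta^2m(B))\big).$$

*Proof.* Let $p=e^{-\theta}/2$. Take a Poisson process $y_1,\dots,y_k$ of intensity $m/p$ on $B$, with independent Bernoulli$(p)$ marks $\xi_l$. Realize $N$ on $B$ as the points with mark $1$. Let $Q_f$ be the product Bernoulli law with parameters $pe^{f(y_l)}$. Averaging over the points with mark $0$ gives $\mathbb E[Q_f(\xi)/Q_0(\xi)\mid N]=e^{\Lambda(f)}$. Therefore
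$$\mathbb E\sup_fe^{\Lambda(f)}\le\mathbb E\Sigma,\qquad\Sigma=\sum_{\xi\in\{0,1\}^k}\max_fQ_f(\xi).$$

Cover each of the $J$ arguments separately. For $0<u\le1$ the functions split into at most $(2+J\theta^2k/u^2)^{KJ}$ cells, within which any two differ at no more than $u^2/\theta^2$ of the $y_l$. Consider a cell with $u=1$. If $\theta>1$, it contributes $1$ to $\Sigma$.

If $\theta\le1$, fix $f'$ in the cell. The $Q_{f'}$-mean of $\log(Q_f/Q_{f'})$ is nonpositive, so
$$\log(Q_f/Q_{f'})\le\sum_l\big(\xi_l-pe^{f'(y_l)}\big)a_l(f),$$
where $a_l(f)$ is the difference of the two logits. The logit of $pe^z$ is $2$-Lipschitz in $z\le\theta$. Hence the vectors $a(f)$ have Euclidean norm at most $4$, and the cells above cover them by sets of diameter at most $4u$. Dudley's entropy bound, with its subgaussian tail, shows that the cell contributes at most $\exp(K(J\log(2+J\theta^2k))^{1/2})$.

In both cases $\Sigma\le(2+J\theta^2k)^{KJ}$. Finally, the Poisson variable $k$ satisfies $\|k\|_r\le K(e^\theta m(B)+r)$ for $r\ge1$. □

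Let $N^*=\sup_{\mathscr E}N(A)$. Taking $f=1_A$ gives
$$\log\mathbb Ee^{N^*}\le Kv\qquad\text{if }v\ge1,\ \sup_{\mathscr E} m(A)\le v,\ m(E)\le e^{2v}.\tag{4.5}$$

Set
$$\theta_0=\tfrac14(x/v)^{1/2},\qquad\varepsilon(\theta)=(v(\theta\wedge1)^2)^{-1/3},\qquad\ell(\theta)=1+\theta+\log(v\theta^2).$$
For $\theta\ge\theta_0$ we have $\varepsilon\le1\le\ell$ and $v\lambda(\theta)\le e^{\ell-1}$. Splitting the integral at $1$ gives
$$\int_{\theta_0}^v\frac{\ell(\theta)L\theta}{\varepsilon(\theta)}\frac{d\theta}{\theta^2}\le Kv^{1/2}x^{-1/6}Lx+Kv^{1/3}(Lv)^2\le K\Delta.\tag{4.6}$$

Define $\theta_{k+1}=((1+\varepsilon(\theta_k))\theta_k)\wedge v$, stopping at $\theta_r=v$. A step starting below $1$ raises $(v\theta^2)^{1/3}$ by at least $\frac12$, and later steps are geometric. Hence
$$k+1\le KL\theta_k/\varepsilon(\theta_k).\tag{4.7}$$
Put
$$\omega_k=\theta_k^{-1}-\theta_{k+1}^{-1},\qquad\bar\lambda_k=\omega_k^{-1}\int_{\theta_k}^{\theta_{k+1}}\lambda(\theta)\theta^{-2}d\theta .$$
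For a function $\Phi$, and with $\eta=\frac14\varepsilon(\theta)(1+\theta)\lambda(\theta)$, define
$$\tilde\Phi(\theta)=\begin{cases}\frac12[\Phi(\lambda(\theta)+\eta)+\Phi(\lambda(\theta)-\eta)],&\theta_0\le\theta\le v^{1/3},\\ \Phi(\lambda((1-\varepsilon(\theta))\theta)),&v^{1/3}<\theta\le v.\end{cases}$$
In the first range $\eta\le\lambda(\theta)/2$.

**Lemma 4.2.** *Let $\Phi\ge0$ be bounded, concave and nondecreasing on $[0,\infty)$, with $\Phi(\lambda(u))\le Kv(u\wedge1)^2$ for $0\le u\le3v$. Then*
$$\sum_{k<r}\omega_k\Phi(\bar\lambda_k)-K\Delta\le\int_{\theta_0}^v\Phi(\lambda(\theta))\frac{d\theta}{\theta^2}\le\int_{\theta_0}^v\tilde\Phi(\theta)\frac{d\theta}{\theta^2}+K\Delta .$$

*Proof.* On $(v^{1/3},v]$ we have $\varepsilon=v^{-1/3}$ and $\Phi\circ\lambda\le Kv$. Substituting for $(1-\varepsilon)\theta$ shows that the two integrals over this range differ by at most $K\varepsilon v^{2/3}\le K\Delta$.

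For the remaining differences write $\Phi(s)=\int\min(s,\lambda(u))\chi(du)$ with $\chi$ a positive measure. First take $\Phi(s)=\min(s,\lambda(u))$.

In the left inequality, only the grid interval containing $u$ contributes, because $\Phi$ is affine on the images under $\lambda$ of the others. It contributes at most $\omega_k(\lambda(u)-\lambda(\theta_k))$.

In the right inequality, $\Phi(\lambda(\theta))-\tilde\Phi(\theta)\le\eta/2$, and this difference vanishes unless $|\lambda(\theta)-\lambda(u)|\le\eta$. By the bounds on $\lambda'/\lambda$, that condition forces $\theta/u\in[\frac13,3]$ and $|\theta-u|\le K\varepsilon(u)u$.

Thus both differences vanish unless $\theta_0/3\le u\le3v$, and both are at most $K\varepsilon(u)^2(1+1/u)\lambda(u)$. Integrate this against $\chi$, using $\int_{(0,u]}\lambda\,d\chi\le\Phi(\lambda(u))$. An interval $[u/2,u]$ with $u\le1$ contributes at most $Kv^{1/3}u^{-1/3}$, and $[1,3v]$ contributes at most $Kv^{1/3}$. The dyadic sum is at most $Kv^{1/3}\theta_0^{-1/3}\le K\Delta$. □

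*Proof of (2.3).* We may assume $\mathscr E$ finite. Fix a sign and suppose that the event $[\max(\pm H-c)>z]$ has probability greater than $e^{-x}$. We work conditionally on this event and show that $z\le\Gamma+K\Delta$.

Let $A$ be a maximizer and $\mu$ its law. Given $A$, draw $D_0,\dots,D_{r-1}$ independently of each other and of $N$, with $D_k$ optimal in (2.1) for $s=\bar\lambda_k$. Define
$$\phi_0=1_A,\qquad f_k=\theta_k\phi_k1_{D_k},\qquad\phi_{k+1}=\phi_k-\omega_kf_k\quad(k<r),\qquad f_r=v\phi_r .$$
Then $0\le\phi_k\le1_A$ and $1_A=\sum_{k<r}\omega_kf_k+f_r/v$.

On $D_k$ we have $\theta_{k+1}\phi_{k+1}=\theta_k\phi_k$. Off $D_k$ we have $\phi_{k+1}=\phi_k$ and
$$\partial_\theta[\psi(\theta\phi_k)/\theta]=\lambda(\theta\phi_k)/\theta^2\le1_A\lambda(\theta)/\theta^2 .$$
Therefore $\Psi_k=m(\psi(\theta_k\phi_k))/\theta_k$ satisfies
$$\Psi_{k+1}-\Psi_k\le-\omega_km(\psi(f_k))+\omega_k\bar\lambda_km(A\setminus D_k).$$
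For $f\ge0$ we have $\pm H(f)\le\Lambda(\pm f)+m(\psi(f))$. Summation yields
$$\pm H(A)\le m(A)\frac{\psi(\theta_0)}{\theta_0}+\sum_{k<r}\omega_k\big[\Lambda(\pm f_k)+\bar\lambda_km(A\setminus D_k)\big]+\frac{\Lambda(\pm f_r)}v.\tag{4.8}$$

Given $D_k$, the function $\pm f_k$ lies in a class of Lemma 4.1 with $B=D_k$ and $J=k+1$. It vanishes if $D_k=\emptyset$. Our conditioning multiplies exponential moments by at most $e^x$. Apply the entropy inequality to the law of $(N,D_k)$ against the product of its marginals, with test function $\sup_f\Lambda(f)-x1_{D_k\ne\emptyset}$. Since $I(N;D_k)\le I(A;D_k)$, and $\log(k+1)\le K\ell(\theta_k)$ by (4.7),
$$\mathbb E\Lambda(\pm f_k)\le I(A;D_k)+x\,\mathbb P[D_k\ne\emptyset]+K(k+1)\ell(\theta_k).$$
With $B=E$ we get similarly $\mathbb E\Lambda(\pm f_r)\le K(r+1)v$.

Take expectations in (4.8). By (4.3) the first term gives the integral defining $\Gamma_\mu$ over $[0,\theta_0]$. By (4.6) and (4.7) the errors sum to at most $K\Delta$. What remains is $\sum\omega_k\Phi_\mu(\bar\lambda_k,x)$, to which Lemma 4.2 applies by (4.2). Thus $z\le\Gamma_\mu(x,v)-\int c\,d\mu+K\Delta$. □

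*Proof of (2.4).* Since $\Gamma<\infty$ by (4.2), it suffices to fix $\mu$, take $\mathscr E=\operatorname{supp}\mu$, and prove the bound with $\Gamma_\mu(x,v)-\int c\,d\mu$ in place of $\Gamma$. Passing to atoms, we may assume the space finite, with masses $m_y$ and counts $N_y$.

*Step 1: copies.* Take $M=\lceil e^x/x\rceil$ disjoint copies of the space, the class and $c$, keeping the notation $m,N,H$. The enlarged class has VC index at most one greater, and (4.5) applies to it. Let $\mu'$ be $\mu$ placed on a uniformly chosen copy, and let $\Phi=\Phi_{\mu'}(\cdot,0)$. Then
$$\Phi(s)\ge\Phi_\mu(s,x)-\log(2x).\tag{4.9}$$
Indeed, in (2.2) for $\mu'$, move the average over the copy of $A$ inside the logarithm by Jensen's inequality. If $\bar\pi$ is the projection of $\pi$ to the original class, the averaged sum is at most
$$e^{-sm(A)}+xe^{-x}\sum_{D\ne\emptyset}\bar\pi(D)e^{-sm(A\setminus D)}.$$
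Now use $\frac12(\delta_\emptyset+\bar\pi)$ in (2.2) for $\mu$.

Let $Z=\max(H-c)$ over the enlarged class. It is the maximum of $M$ independent copies of the original maximum $Z_1$. Deleting a point outside a given maximizer leaves $Z$ unchanged, so
$$0\le\nabla_yZ\le1,\qquad\sum_yN_y\big(Z(N)-Z(N-\delta_y)\big)\le N^*.\tag{4.10}$$
By (4.1), Mecke's formula and (4.5), $\operatorname{Var}Z\le Kv$.

*Step 2: Herbst's identity.* For each $A$ let
$$G_A=Z-H(A)+c(A)\ge0,\qquad F_A(\theta)=-\log\mathbb Ee^{-\theta G_A}\ge0.$$
Let $Q_{A,\theta}$ have density proportional to $e^{-\theta G_A}$ with respect to the Poisson law. Its relative entropy is $F_A-\theta F_A'=-\theta^2(F_A/\theta)'$. Write $\mathrm{Ent}(\theta)$ for the $\mu'$-average of this relative entropy. Then
$$\int_{\theta_0}^v\mathrm{Ent}(\theta)\,\theta^{-2}d\theta\le\theta_0^{-1}\int F_A(\theta_0)\,d\mu'.$$
With $Y_A=e^{\Lambda(\theta_01_A)}$, Jensen's inequality under the density $Y_A$ gives
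$$F_A(\theta_0)/\theta_0\le\mathbb E[Y_AZ]+c(A)-m(A)\psi(\theta_0)/\theta_0 .$$
By symmetry, $Y_A$ may be replaced here by its average over the $M$ copies of $A$. Also $\mathbb EY_A^2\le\exp(v(e^{\theta_0}-1)^2)\le e^{x/8}$. By the Cauchy-Schwarz inequality, $\mathbb E[Y_AZ]-\mathbb EZ\le(Kve^{x/8}/M)^{1/2}\le K\Delta$. Hence
$$\mathbb EZ\ge\frac{\psi(\theta_0)}{\theta_0}\int m(A)\,d\mu+\int_{\theta_0}^v\mathrm{Ent}(\theta)\frac{d\theta}{\theta^2}-\int c\,d\mu-K\Delta.\tag{4.11}$$

*Step 3: one scale.* Fix $\theta\in[\theta_0,v]$ and omit it from $\lambda,\varepsilon,\ell,\mathrm{Ent}$. We claim
$$\tilde\Phi(\theta)\le\mathrm{Ent}+K\ell/\varepsilon.\tag{4.12}$$
In this step $A$ has law $\mu'$ and, given $A$, the configuration $N$ has law $Q_{A,\theta}$. By (4.2) we may assume $\mathrm{Ent}\le Kv$. The entropy inequality and (4.5) then give $\mathbb EN^*\le Kv$.

The posterior law $\pi_N(D)$ of $A$ is proportional to $e^{\theta N(D)}$ times a factor independent of $N$. Put $p_N(y)=\pi_N\{D:y\in D\}$. Then
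$$p_{N+\delta_y}(y)\le e^\theta p_N(y),\qquad\pi_{N+\delta_y}(D)\le\pi_N(D)\quad\text{if }y\notin D.\tag{4.13}$$
For $j\ge0$ let $R_j=v\theta^2e^{(j+1)\theta}$. Let $W_j$ be a list of independent draws from $\pi_N$, of independent Poisson$(R_j)$ length, and let $U_j$ be their union. Put
$$\rho_j=\mathbb E\,m(A\setminus U_j)=\mathbb E\sum_ym_yp_N(y)e^{-R_jp_N(y)}.$$
We need three estimates.

First, for $t\ge0$,
$$\mathrm{Ent}\ge I(A;W_j)+t\,\mathbb EN(A\setminus U_j)-(e^t-1)\rho_j.\tag{4.14}$$
To see this, compare the law of $(A,W_j,N)$ with a reference law under which $N$ is Poisson and independent of $A$, and $W_j$ is drawn from $N$ by the same rule. The relative entropy is $\mathrm{Ent}$. In the chain rule the marginal of $(A,W_j)$ contributes at least $I(A;W_j)$. Under the reference law, (4.13) shows that the density of $N$ given $W_j$ is nonincreasing in the counts outside $U_j$. Fix the counts inside $U_j$ and apply Harris' inequality to those outside. It bounds the conditional expectation of $e^{tN(A\setminus U_j)}$ by $\exp((e^t-1)m(A\setminus U_j))$. The entropy inequality, applied to the conditional term of the chain rule, gives (4.14).

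Second,
$$\mathbb EN(A\setminus U_j)\ge e^\theta\rho_{j+1}-K/\theta.\tag{4.15}$$
Under $Q_{A,\theta}$, Mecke's formula holds with $m_y$ multiplied by $e^{\theta(1_A(y)-\nabla_yZ)}$. With (4.10) this gives $\mathbb E\sum m_y\nabla_yZ\le Ke^\theta v$. With (4.13) it gives
$$\begin{aligned}\mathbb EN(A\setminus U_j)&=\mathbb E\sum_{y\in A}m_ye^{\theta(1-\nabla_yZ)}e^{-R_jp_{N+\delta_y}(y)}\\&\ge e^\theta\,\mathbb E\sum_ym_yp_N(y)e^{-R_{j+1}p_N(y)}(1-\theta\nabla_yZ).\end{aligned}$$
Since $pe^{-Rp}\le1/R$ and $R_{j+1}\ge v\theta^2e^{2\theta}$, (4.15) follows.

Third, given $W_j$, cover the traces of the class on $U_j$ with $u=1/\lambda$. Let $D$ represent the cell of $A$. Then $m(A\setminus D)\le m(A\setminus U_j)+1/\lambda$. By Jensen's inequality, the conditional entropy of $D$ given $W_j$ is at most $K\log(2+\lambda vR_j)$. Hence, for $0\le s\le2\lambda$,
$$\Phi(s)\le I(A;W_j)+s\rho_j+K(\ell+j\theta).\tag{4.16}$$

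Let $J=\lceil40\ell/(\varepsilon\theta)\rceil$. By (4.14)–(4.16) there is a number $\Xi=\mathrm{Ent}+K\ell/\varepsilon$ such that
$$\Phi(s)\le\Xi+(s+e^t-1)\rho_j-te^\theta\rho_{j+1}\qquad(j\le J,\ 0\le t\le\theta,\ 0\le s\le2\lambda).\tag{4.17}$$
We show that $\tilde\Phi(\theta)\le\Xi+1$.

Suppose $\theta>v^{1/3}$, and let $s=\lambda((1-\varepsilon)\theta)$. If $\rho_{j+1}\ge e^{-\varepsilon\theta}\rho_j$ for some $j<J$, use (4.17) with $t=(1-\varepsilon)\theta$. Otherwise $\lambda\rho_J\le\lambda ve^{-\ell}\le1$, and we use $j=J$ and $t=0$.

Suppose $\theta\le v^{1/3}$. Put
$$z_j=\eta\rho_j-\tfrac12[\Phi(\lambda+\eta)-\Phi(\lambda-\eta)],\qquad\kappa=\eta/(\theta e^\theta)\in[\varepsilon\theta/8,1].$$
Since $\Phi$ is nondecreasing and $v$-Lipschitz, $|z_j|\le\eta v\le e^{\ell-1}$. Taking $t=\theta$ and $s=\lambda\pm\eta$ in (4.17) gives
$$z_j-z_{j+1}\ge\kappa\big(\tilde\Phi(\theta)-\Xi+|z_j|\big).$$
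If $\tilde\Phi(\theta)>\Xi+1$, then $\operatorname{sign}(z_j)\log(1+|z_j|)$ falls by at least $\kappa/(1+\kappa)\ge\varepsilon\theta/16$ at each of $J$ steps. This is impossible, because it stays in $[-\ell,\ell]$. So (4.12) holds.

*Step 4: the quantile.* We return to the Poisson law. Insert (4.12) in (4.11), and apply (4.6), Lemma 4.2, (4.9) and (4.3). Since $\log(2x)/\theta_0\le K\Delta$,
$$\mathbb EZ\ge\Gamma_\mu(x,v)-\int c\,d\mu-K\Delta.\tag{4.18}$$
Suppose $p=\mathbb P[Z_1>z]\le e^{-x}$, and let $F=(Z_1-z)_+$. By (4.1), the argument for (4.10), and (4.5),
$$(1-p)\mathbb EF^2\le\operatorname{Var}F\le\mathbb E[N^*;F>0]\le p(Kv+\log p^{-1})\le Kve^{-x}.$$
Hence $\mathbb EF\le(p\,\mathbb EF^2)^{1/2}\le Kv^{1/2}e^{-x}$, and $\mathbb EZ\le z+M\,\mathbb EF\le z+K\Delta$. Comparison with (4.18) proves (2.4). □

## V. Proof of the General Result

All statements here are for large $i$. Realize the $X_l$ as the marks of a unit rate Poisson process with arrival times $\tau_l$. This gives $N$ on $X\times(0,\infty)$. Almost surely $|\tau_n-n|\le u_n=2(nLLn)^{1/2}$ for large $n$. Products of sets in $\mathscr C\cup\{X\}$ with intervals form a VC class, with index bounded in terms of that of $\mathscr C$.

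For $n$ in block $i$, call $C\in\mathscr C(n)$ *small* if $C\times(0,n]\in\mathscr E_{ij}$ for some $j\in\mathscr J_i$, and *large* otherwise. Large sets have $P(C)>\frac12(Li)^{-2}$.

**Lemma 5.1.** *Almost surely, for all large $i$ and all $n$ in block $i$:*

(i) *for small $C$ and $A=C\times(0,n]$, we have $|\nu_n(C)/\sigma(C)-H(A)/q(A)|\le K\zeta_i(Li)^{-1/2}$;*

(ii) *for large $C$, we have $|\nu_n(C)|/\sigma(C)\le(2Li)^{1/2}+K(Li)^{-1/2}LLi$.*

*Proof.* (i) We have $|nP_n(C)-N(A)|\le N_C$, where $N_C=N(C\times[n-u_n,n+u_n])$. By Lemma 4.1 and the Borel-Cantelli lemma, eventually
$$\theta N_C\le2e^\theta u_nP(C)+KLn\qquad\text{for all }C\text{ and }\theta\in\{1,\tfrac17Ln\}.$$
If $P(C)\le n^{-2/3}$, the second value of $\theta$ gives $N_C\le K$. Otherwise use $\theta=1$. In both cases
$$N_C/q(A)\le K\big((n\gamma_n)^{-1/2}+(P(C)LLn)^{1/2}+n^{-1/6}Ln\big),$$
which proves (i).

(ii) Consider $f=\theta(1_{C\times(0,u]}-p1_{X\times(0,u]})$ with $u<2^{i+1}$. Restrict $p\in[0,1]$ and $2^{i/2}\theta\in[-(Li)^2,(Li)^2]$ to multiples of $(Li)^{-5}$. By right continuity, rational $u$ suffice in the supremum. Lemma 4.1, a union bound and the Borel-Cantelli lemma show that eventually $\Lambda(f)\le Li+KLLi$ for all these $f$. At $u=\tau_n$,
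$$\Lambda(f)=\theta n^{1/2}\nu_n(C)+\theta(n-\tau_n)(P(C)-p)-\tau_n\int\psi(\theta(1_C-p))\,dP .$$
Choose $p$ nearest to $P(C)$ and $\theta$ nearest to $\pm(2Li/n)^{1/2}/\sigma(C)$. The last two terms then sum to $-Li+O(1)$, and (ii) follows. □

*Proof of Theorem 3.1.* Write $\delta=\delta(i)$. For $j\in\mathscr J_i$ we have $2^{-j}\ge\gamma_{2^i}$. The hypothesis on $\gamma_n$ gives $|\mathscr J_i|\le2i$ and $w_{2^i}\le2i$. The union of $\mathscr E_{ij}$ has mass at most $2^{i-j}g(\gamma_{2^i})\le e^{v_{ij}}$, and $q^2\ge2^{i-j-3}$ on $\mathscr E_{ij}$.

Thus Theorem 2.1 applies with $v=v_{ij}$ and any $x\in[\frac12Li,3Li]$, and $\Delta\le K\delta q$ on $\mathscr E_{ij}$. By (4.4), changing $x$ by at most $4LLi$ within this range changes $B_{ij}(x)$ by at most $K\delta$.

*Upper bound.* By (3.1), every $S\subset\mathscr J_i$ of size $k$ contains a $j$ with $B_{ij}(Li+\log k)\le b(i)$. Removing such elements one at a time, we list $\mathscr J_i$ as $j_1,j_2,\dots$ with $B_{ij_k}(Li+\log k)\le b(i)$.

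Apply (2.3) to $\mathscr E_{ij_k}$ with $x=Li+\log k+3LLi$ and $c=B_{ij_k}(x)q$, so that $\Gamma\le0$. The probability that $|H|/q>b(i)+K\delta$ somewhere on these classes is at most
$$\sum_{k\le2i}\frac2{ik(Li)^3}\le\frac K{i(Li)^2}.$$
This is summable in $i$. With Lemma 5.1 it gives $T_n\le b_n+K\delta_n$ eventually, a.s.

*Lower bound.* We construct events of probability at least $Li/(3i)$ which ignore the initial part of the sample.

First suppose that some nonempty $S\subset\mathscr J_i$ satisfies
$$B_{ij}(Li+\log|S|)\ge b(i)-K\delta\qquad(j\in S).\tag{5.1}$$
Delete from $S$ the $j$ with $2^{i-j}<i$; there are at most $(Li)^2$ of them. Keep the first remaining element and every $\lceil20Li\rceil$-th after it. If none remain, keep one element of $S$. The resulting set $S'$ has $|S'|\ge|S|/(Li)^3$. For $x=Li+\log|S'|-LLi$ we therefore have $B_{ij}(x)\ge b(i)-K\delta$ on $S'$.

For $j\in S'$ choose $\mu_j$ attaining $B_{ij}(x)$ to within $\delta$. Replace each $A=C\times(0,n]$ in its support by $A^\circ=C\times(2^ii^{-3},n]$. Every $m(A\setminus D)$ retains at least the fraction $1-2i^{-3}$ of its value, and hence so does $\Gamma_{\mu_j}$. By (4.2), $\Gamma_{\mu_j}\le Kiv_{ij}^{1/2}$, so the loss in the ratio defining $B_{ij}$ is at most $K\delta$. Apply (2.4), taking $c$ to be $q$ times the new ratio. With $z=b(i)-K\delta$ this gives
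$$\mathbb P[Y_j>z]\ge e^{-x},\qquad Y_j=\max_{A\in\operatorname{supp}\mu_j}H(A^\circ)/q(A).$$

Let $F_j=(1+(Y_j-z)/\delta)_+\wedge1$. For $j<k$ in $S'$ we have $v_{ik}\le K2^{i-k}$. Mecke's formula, the argument for (4.10), and (4.5) give
$$|\nabla F_j|\le K\delta^{-1}2^{-(i-j)/2},\qquad\mathbb E\int|\nabla_yF_k|\,dm\le K\delta^{-1}2^{(i-k)/2}.$$
By (4.1), $\operatorname{Cov}(F_j,F_k)\le K\delta^{-2}2^{-10Li}\le i^{-4}$. So $F=\sum_{S'}F_j$ satisfies $\mathbb EF\ge Li/i$ and $\mathbb EF^2\le2\mathbb EF+(\mathbb EF)^2$. The second moment inequality yields
$$\mathbb P\Big[\max_{S'}Y_j>z-\delta\Big]\ge Li/(3i).\tag{5.2}$$

If (5.1) fails for every $S$, then $b(i)=(2Li)^{1/2}$. Choose $C\in\mathscr C(2^i)$. Were $C$ small, a point mass at $C\times(0,2^i]$ and (2.5) would give (5.1) with $|S|=1$. So $C$ is large, and the Berry-Esseen theorem gives
$$\mathbb P\Big[\sum_{2^ii^{-3}<l\le2^i}(1_C(X_l)-P(C))>\big(b(i)-(Li)^{-1/6}\big)2^{i/2}\sigma(C)\Big]\ge Li/(3i).\tag{5.3}$$

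Take $i_{k+1}=i_k+\lceil5Li_k\rceil$. Along this sequence the intervals $(2^ii^{-3},2^i]$ are disjoint, and $\sum_kLi_k/i_k=\infty$. The events of type (5.2) are mutually independent, as are those of type (5.3). For one of the types the probabilities have infinite sum, so infinitely many of these events occur a.s.

In either case the selected set is independent of the discarded initial segment. By Čebyšev's inequality, that segment changes the standardized value by more than $\delta$ with probability at most $Ki^{-3}\delta^{-2}$, which is summable. With Lemma 5.1(i) we conclude that $T_n\ge b_n-K\delta_n$ infinitely often, a.s. □

## VI. Proofs for the Examples

Consider a tree of disjoint pieces with levels $0,\dots,r$. Level $0$ has one piece, each piece at level $l-1$ has $e^{h_l}$ children, and pieces at level $l$ have mass $m_l$. Let $A$ be the union of the pieces along a uniformly chosen root-to-leaf path, and put $h_0=x$.

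For a fixed path $D$, splitting according to the last level it shares with $A$ gives
$$\mathbb Ee^{-x-sm(A\setminus D)}\le\sum_{k=0}^r\exp\Big(-\sum_{l\le k}h_l-s\sum_{l>k}m_l\Big)\le(r+1)\exp\Big(-\sum_l\min(sm_l,h_l)\Big).$$
The last bound also dominates $e^{-sm(A)}$. Jensen's inequality in (2.2), together with (4.3) and (2.5), gives
$$\Gamma_\mu(x,v)\ge\sum_l(2m_lh_l)^{1/2}-(v/x)^{1/2}\log(r+1)-v^{-1}\sum_lh_l.\tag{6.1}$$

*Proof for Example 3.2.* Here $j\le\beta i$ on $\mathscr J_i$, and $v=v_{ij}\sim2^{i-j}\ge2^{(1-\beta)i}$. Let $Li\le x\le3Li$ and $h=x\vee j\log2$.

Specifying $t$ and $n$ to relative precision $1/(sv)$ takes at most $(2+sv)^K$ cells, and leaves mass at most $m(A)/2+K/s$ uncovered. Specifying also $y$, to precision $2^{-j}/(sv)$, takes at most $2^j(2+sv)^K$ cells and leaves at most $K/s$. In (2.2) mix $\delta_\emptyset$ with the uniform laws on representatives of these two partitions. For every $\mu$ this gives
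$$\Phi_\mu(s,x)\le\mathbb E\big[\min(sm(A)/2,x)+\min(sm(A)/2,h)\big]+K\log(2+sv).$$
By (4.3) and (2.5), $B_{ij}(x)\le x^{1/2}+h^{1/2}+o(1)$, uniformly on $\mathscr J_i$. For $\beta i/2\le j\le\beta i-1$ the reverse inequality follows from (6.1), with $r=1$, $n=2^i$, $t=2^{-j}$, and $2^{j-1}$ essentially disjoint right-hand intervals.

A set $S$ of size $ui^{1/2}$ contains some $j\le\beta i+1-ui^{1/2}$. For a constant $c_\beta>0$, its value in (3.1) is therefore at most
$$(\tfrac32Li)^{1/2}+(\beta i\log2)^{1/2}+(Li)^{-1/2}\log_+u-c_\beta u+o(1).$$
The two terms in $u$ have nonpositive sum for large $i$. Conversely, the $\lfloor i^{1/2}/Li\rfloor$ largest integers $j\le\beta i-1$ attain the first two terms up to $o(1)$. Hence $b_n=(\beta Ln)^{1/2}+(\frac32LLn)^{1/2}+o(1)$, and Theorem 3.1 applies. □

*Proof of Proposition 3.3.* For each large $r$ take a tree as above, with $h_l=\log\lceil e^{r^2}\rceil$ for $1\le l\le r$. Its pieces are atoms of $P$, with probabilities
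$$p_0=9r^3e^{-3r^3},\qquad p_l=(2-l/r)^2h_le^{-3r^3}\quad(1\le l\le r).$$
The trees are disjoint and their total masses are summable. One further atom carries the remaining probability. Let $\mathscr C$ consist of all root-to-leaf paths; it shatters no two points.

Paths in tree $r$ have probability $t_r\asymp r^3e^{-3r^3}$. For $n$ in block $i$, with $i$ large, put
$$h_0=x=Li,\qquad r=\lfloor x^{1/3}\rfloor,\qquad\gamma_n=\alpha_n=t_r(1-t_r).$$
Then $\mathscr C(n)$ consists of the paths of tree $r$, and $w_n=o(n\gamma_n)$. By (6.1),
$$b_n\ge\beta_i-o(r^{-1/2}),\qquad\beta_i=\sum_l(2p_lh_l/\gamma_n)^{1/2}\asymp r^{3/2}.\tag{6.2}$$

Fix $n$ in the block and a sign. Let $\theta_l$ be the root of $np_l\lambda(\theta_l)=h_l$ with that sign, and put $d=(ne^{-3r^3}/2)^{1/2}$. Then $|\theta_0|^{-1}\sim3d$, and $|\theta_l|^{-1}=(2-l/r)d+O(1)$ for $l\ge1$. Define $a_l=|\theta_l|^{-1}-|\theta_{l+1}|^{-1}$ for $l<r$, and $a_r=|\theta_r|^{-1}$. Thus $a_0\sim a_r\sim d$, and $a_l\sim d/r$ for the other $l$.

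Along a path $C$, let $N_l$ count the points of the level $l$ piece up to time $n$. Put $W_l=\sum_{k\le l}\theta_k(N_k-np_ke^{\theta_k})$. Summation by parts gives
$$\pm H(C\times(0,n])=\beta_i(n\gamma_n)^{1/2}+O(r^3)+\sum_la_lW_l.\tag{6.3}$$
Let $Q$ make the $N_l$ independent Poisson variables with means $np_le^{\theta_l}$. By a change of measure, the expected number of paths to level $l$ whose counts lie in a set $G$ is
$$e^{-x}\,\mathbb E_Q[e^{-W_l};G].\tag{6.4}$$

Let $c=1/100$. By (6.4), the probability that some $W_l$ on some path exceeds $cr$ is at most $(r+1)e^{-x-cr}$.

Suppose a path has all $W_l\le cr$ and $\sum a_lW_l\ge-crd$. Then $\sum a_l(cr-W_l)\le(4+o(1))crd$. It follows that $W_r\ge-4cr$, and that $W_l\in[-9cr,cr]$ for at least $r/2$ indices $l\ge1$.

Under $Q$, each event $W_l\in[-9cr,cr]$ has probability at most $11c$ given the past. Indeed, a Poisson law of mean $u$ has atoms at most $u^{-1/2}$, and $\theta_l^2np_le^{\theta_l}\sim2r^2$. By (6.4), such a path exists with probability at most
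$$e^{-x}e^{4cr}2^r(11c)^{r/2}\le e^{-x}(0.7)^r .$$
Since $rd/(n\gamma_n)^{1/2}\asymp r^{-1/2}$, (6.3) gives a $c_1>0$ such that, for each $n$ in block $i$,
$$\mathbb P\Big[\max_{C\in\mathscr C(n)}|H(C\times(0,n])|>(\beta_i-2c_1r^{-1/2})(n\gamma_n)^{1/2}\Big]\le Kre^{-cr}/i.\tag{6.5}$$

Take $r^6$ nearly equally spaced times in the block, the last being $2^i$. Consider the first $n$ in the block at which a path exceeds the standardized level $\beta_i-c_1r^{-1/2}$. By Čebyšev's inequality, with conditional probability at least $\frac12$ its standardized value at the next grid time is at least that level minus $O(r^{-3})$. By (6.5), such an $n$ therefore exists with probability at most $Kr^7e^{-cr}/i$, which is summable in $i$.

Lemma 5.1(i) and (6.2) now give $T_n\le b_n-\frac12c_1r^{-1/2}$ eventually, a.s. Since $r^{1/2}\sim(LLn)^{1/6}$, the proposition follows. □
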